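# On empirical meaning of stationary ergodic processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability measure $P$ on infinite binary sequences has empirical meaning, in the sense of V'yugin, if some probabilistic machine prints a $P$-random sequence with positive probability. We characterize the stationary ergodic measures with this property and find where, among the classical mixing conditions, they escape computable Bayesian models. An ergodic measure has empirical meaning if and only if a multiple of the a priori semimeasure majorizes it, and if and only if its finite-dimensional distributions can be computed with a fixed error less than $1/2$ in total variation. If such a measure is strongly mixing, it is absolutely continuous with respect to a computable measure. Ordinary mixing does not suffice: there is a process with empirical meaning, isomorphic to a Bernoulli shift, almost none of whose trajectories is Turing equivalent to a sequence random for a computable measure. For random fields on a countable group, the absence of such examples relative to all oracles is equivalent to Kazhdan's property (T).

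## 1. Introduction

Which statistical models describe data that can be produced by coin tossing and computation? V'yugin [19] studied this question by means of Levin's a priori measure $\bar M$. A model $P$ has *empirical meaning* if the set $I_P$ of $P$-random sequences has positive measure $\bar M$.

He proved two facts. In a computable family with an effectively strictly consistent estimator, a single $P_\theta$ has empirical meaning only when $\theta$ is computable. On the other hand, a machine can print Bernoulli sequences whose parameter is random for no computable prior, so the Bayesian approach misses some meaningful data. In the second result the parameter changes from run to run, and each of its values, taken alone, is meaningless.

We ask whether the Bayesian approach can miss *one prespecified* stationary ergodic model. In this class consistent estimators have no uniform rate, and empirical meaning no longer implies computability: Hoyrup [10] constructed two noncomputable ergodic measures whose average is computable. His measures, however, are components of a computable mixture. Sequences that are not even Turing equivalent to random ones have been generated by network flows [17, 19, 20, 9] and by fireworks arguments [12, 2], but those constructions do not provide a stationary ergodic law.

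Theorem 1 characterizes all ergodic measures with empirical meaning. Call $P$ *Bayesian* if it is absolutely continuous with respect to a computable measure. For an ergodic $P$ with empirical meaning, our main results are as follows.

- If the maximal correlation between past and future is less than $1$ at some distance, then $P$ is computable (Theorem 2).
- If $P$ is strongly mixing in Rosenblatt's sense, at any rate, then $P$ is Bayesian (Theorem 3), although it may be noncomputable (Proposition 1).
- If $P$ is only mixing, or even isomorphic to a Bernoulli shift, then it may be singular to every computable measure. Moreover, this may persist under every invertible computable recoding of the data (Theorem 4).

The last example is a coin whose bias drifts slowly in $[1/2,1/2+\epsilon]$. On this process Solomonoff's predictor has finite total squared error, while every computable predictor has infinite total squared error (Corollary 2). Theorem 5 shows that, for random fields on groups, the obstruction to such examples is property (T). The construction behind Theorems 4 and 5 is given in Appendix A.

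## 2. Preliminaries

We use the notation of [19]. The sets of finite and infinite binary sequences are $\Xi$ and $\Omega$, the empty sequence is $\Lambda$, and $l(x)$ is the length of $x$. We put $\omega^n=\omega_1\dots\omega_n$ and $\Gamma_x=\{\omega:x\subseteq\omega\}$. A *simple set* is a finite union of intervals $\Gamma_x$. We write $P(x)$ for $P(\Gamma_x)$, $B_q$ for the Bernoulli measure with probability $q$ of a one, $L$ for $B_{1/2}$, and $\ominus$ for symmetric difference.

A *semimeasure* is a nonnegative function with $Q(\Lambda)\le1$ and $Q(x0)+Q(x1)\le Q(x)$. The largest measure below it is denoted by $\bar Q$. The *a priori semimeasure* $M$ is lower semicomputable and majorizes every lower semicomputable semimeasure up to a constant factor. We take $M(\Lambda)=1$.

A *computable operation* is a computable monotone map $F:\Xi\to\Xi$, extended by $F(\omega)=\sup_nF(\omega^n)$. A *probabilistic machine* is an operation applied to an input $\zeta$ with distribution $L$. The lower semicomputable semimeasures with $Q(\Lambda)=1$ are exactly the functions $Q(x)=L\{\zeta:x\subseteq F(\zeta)\}$. For them, $\bar Q(A)=L\{\zeta:F(\zeta)\in A\}$ for all Borel $A\subseteq\Omega$ ([21]; see [9, Section 3]).

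For a probability measure $P$, fix an oracle $\theta$ that computes $P$, let $M_\theta$ be the a priori semimeasure relative to $\theta$, and put
$$I_P=\{\omega:\sup_n M_\theta(\omega^n)/P(\omega^n)<\infty\}.$$
Then $P(I_P)=1$. If $P$ and $\theta$ are computable, this is the set of Martin-Löf $P$-random sequences. The next lemma is a form of [19, Lemma 1]. It shows that empirical meaning does not depend on the choice of $\theta$.

**Lemma 1.** *The restriction of $\bar M$ to $I_P$ is absolutely continuous with respect to $P$. Hence $\bar M(I_P)>0$ if and only if $P$ and $\bar M$ are not mutually singular.*

*Proof.* A multiple of $M_\theta$ majorizes $M$. Therefore $I_P$ is covered by the sets $K_c=\{\omega:M(\omega^n)\le cP(\omega^n)\text{ for all }n\}$, $c=1,2,\dots$. The inequality $\bar M(K_c\cap A)\le cP(A)$ holds for intervals $A$, and hence for all Borel sets. $\triangle$

A sequence is *stochastic* if it is Martin-Löf random for some computable measure, and *regular* if it is Turing equivalent to a stochastic sequence. We use two standard facts.

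- Every noncomputable regular sequence is Turing equivalent to an $L$-random sequence (Levin–Kautz theorem [21, 12]).
- If $E_1,E_2,\dots$ is a computable sequence of simple sets and $\sum_r L(E_r)<\infty$, then an $L$-random sequence belongs to only finitely many $E_r$ (Solovay; see [7]).

The mixture of a computable family with a computable prior is a computable measure. This explains the term *Bayesian* for a measure $P$ such that $P\ll R$ for some computable probability measure $R$. For such $P$, almost every sequence is stochastic, and the forecasts of $R$ merge with those of $P$ [3].

Let $P_n$ be the distribution of $\omega^n$. The total variation distance between probability distributions on a finite set is
$$\|u-v\|=\max_A|u(A)-v(A)|=1-\sum_x\min(u(x),v(x)).$$
We call $P$ *$\epsilon$-computable* if some algorithm, given $n$, prints a rational probability distribution $v_n$ on $\{0,1\}^n$ with $\|v_n-P_n\|\le\epsilon$. The number $\epsilon$ is fixed and is not an input of the algorithm. The distributions $v_n$ need not be consistent with each other.

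**Lemma 2.** *Let $a$ be a computable function on $\Xi$ with $0\le a\le P$. Suppose that for all $x$,*
$$\liminf_{k\to\infty}\sum_{y\supseteq x,\ l(y)=k}a(y)\ge cP(x).$$
*Then $cP\le Q\le P$ for some lower semicomputable semimeasure $Q$.*

*Proof.* Let $Q(x)$ be the supremum of $\sum_{y\in A}a(y)$ over all finite sets $A$ of pairwise incomparable extensions of $x$. This is a lower semicomputable semimeasure, and both inequalities follow from the assumptions. $\triangle$

Let $T$ be the shift. We extend each stationary measure to two-sided sequences, so that $T$ is invertible, and write $\mathbf E$ for expectation. The *empirical distribution* of blocks of length $k$ is
$$e_{k,t}(x)=\frac1t\,\#\{0\le i<t:\ \omega_{i+1}\dots\omega_{i+k}=x\}.$$
It depends on $\omega^{t+k-1}$ and has expectation $P_k$. If $P$ is ergodic, it converges to $P_k$ almost surely as $t\to\infty$.

Consider the $\sigma$-algebras generated by $(\omega_i)_{i\le0}$ and by $(\omega_i)_{i\ge n}$. Let $\alpha(n)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ from the first and $B$ from the second. Let $\rho(n)$ be the corresponding supremum of correlations of square integrable functions. Both sequences are nonincreasing. The measure is *strongly mixing* if $\alpha(n)\to0$. This condition implies mixing in the sense of ergodic theory, and hence ergodicity (see [4]).

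## 3. Randomness with respect to an ergodic measure

The following theorem says that an ergodic measure is either singular to $\bar M$ or majorized by a multiple of it. As in [6, 19], the proof begins by making the probability of success of a machine close to $1$.

**Theorem 1.** *For a stationary ergodic measure $P$ the following conditions are equivalent.*

- (a) $\bar M(I_P)>0$.
- (b) *$P$ is $\epsilon$-computable for some $\epsilon<1/2$.*
- (c) *$P$ is $\epsilon$-computable for every $\epsilon>0$.*
- (d) *For every $\epsilon>0$ there is a lower semicomputable semimeasure $Q$ with $(1-\epsilon)P\le Q\le P$.*
- (e) *There is a constant $C$ such that $P(x)\le CM(x)$ for all $x$.*

*Proof.* The implications (c)$\Rightarrow$(b) and (d)$\Rightarrow$(e) are immediate. Condition (e) gives $P\le C\bar M$, and hence (a).

We prove (a)$\Rightarrow$(c). Fix a rational $0<\eta<1/4$ and a machine $F$ generating $M$. By the Lebesgue density theorem, for some $z\in\Xi$ the machine $\zeta\mapsto F(z\zeta)$ prints an element of $I_P$ with probability greater than $1-\eta$. By Lemma 1, the distribution of these outputs has a density $\varphi$ with respect to $P$, and $1-\eta<\mathbf E\varphi\le1$. By the mean ergodic theorem, for some power of two $t$ the function
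$$\tilde\varphi=\frac1t\sum_{i=0}^{t-1}\varphi\circ T^{-i}$$
satisfies $\mathbf E|\tilde\varphi-\mathbf E\varphi|<\eta$.

Modify the machine so that it chooses $i<t$ uniformly at random and erases the first $i$ symbols of its output. The semimeasure $Q$ of the new machine satisfies $Q(x)\ge\int_{\Gamma_x}\tilde\varphi\,dP$. Thus, for every $n$,
$$\sum_{l(x)=n}\min(Q(x),P(x))\ge\mathbf E\min(\tilde\varphi,1)>1-2\eta.$$
Given $n$, enumerate $Q$ until rational numbers $0\le b(x)\le Q(x)$, $l(x)=n$, with sum greater than $1-2\eta$ are found. Increase them to a rational probability distribution $v_n$. Since $\sum_{l(x)=n}(Q(x)-b(x))<2\eta$, we have $\sum_x\min(v_n(x),P(x))>1-4\eta$. So $P$ is $4\eta$-computable.

It remains to prove (b)$\Rightarrow$(e) and (c)$\Rightarrow$(d). Let $v_n$ witness $\epsilon$-computability for a rational $\epsilon<1/2$, and let $c$ be rational with $0<c<1-2\epsilon$. It suffices to find a lower semicomputable semimeasure $Q$ with $cP\le Q\le P$.

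Put $\delta_k=4^{-k}$. For an integer $t\geq 1$ and a rational distribution $u$ on $\{0,1\}^k$, call the pair $(t,u)$ *certified* if
$$v_{t+k-1}\{\|e_{k,t}-u\|\le\delta_k\}>c+\epsilon.$$
This property is decidable, and it implies
$$P\{\|e_{k,t}-u\|\le\delta_k\}>c.\tag{1}$$
Since $c+\epsilon<1-\epsilon$, the ergodic theorem shows that
$$\|u-P_k\|<\delta_k\quad\Longrightarrow\quad(t,u)\text{ is certified for all large }t.\tag{2}$$

For each $k$, search for a certified pair $(t_k,u_k)$ with $t_k\ge k$. We have no effective bound on the distance from $u_k$ to $P_k$, but stationarity gives a one-sided estimate. By (1), for $l(y)=k$,
$$P(y)=\mathbf E\,e_{k,t_k}(y)\ge c\max(u_k(y)-\delta_k,0).$$
Denote the right side by $a(y)$, and put $a(\Lambda)=0$.

Fix $x$ of length $n$. For $k\ge n$ let $u_k(x)$ be the total $u_k$-weight of the extensions of $x$. By (1), $|e_{n,t_k}(x)-u_k(x)|\le\delta_k$ with probability greater than $c$. Also $e_{n,t_k}(x)\to P(x)$ in probability. Therefore $u_k(x)\to P(x)$, and
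$$\sum_{y\supseteq x,\ l(y)=k}a(y)\ge c\,(u_k(x)-2^{-k})\longrightarrow cP(x).$$
Lemma 2 completes the proof. $\triangle$

In terms of machines, (d) provides a machine whose output is infinite with probability at least $1-\epsilon$. The distribution of its infinite outputs has density between $1-\epsilon$ and $1$ with respect to $P$.

## 4. Randomness with respect to weakly dependent processes

At most time scales, ergodic averages taken in the past and in the future are close to each other. We need the following form of this fact. Its proof is the usual spectral argument for square functions (compare [11]).

**Lemma 3.** *Let $P$ be stationary, $f\in L^2(P)$, and $f_t=\frac1t\sum_{i=0}^{t-1}f\circ T^i$. Then*
$$\sum_{t=1,2,4,8,\dots}\ \max_{|i|\le3t}\|f_t\circ T^i-f_t\|_2^2\le34\,\|f\|_2^2.$$

*Proof.* Let $\sigma$ be the spectral measure of $f$ on the unit circle. Its mass is $\|f\|_2^2$, and
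$$\|f_t\circ T^i-f_t\|_2^2=\int|z^i-1|^2\,\Bigl|\frac1t\sum_{j=0}^{t-1}z^j\Bigr|^2d\sigma(z).$$
The integrand vanishes at $z=1$. For $z\ne1$ put $y=t|1-z|$. If $|i|\le3t$, the two absolute values are at most $\min(3y,2)$ and $\min(1,2/y)$. Hence the integrand is at most $\min(9y^2,16/y^2)$. Summing separately over the powers of two with $y\le1$ and with $y>1$ gives at most $\frac43(9+16)<34$. $\triangle$

The first consequence includes the Bernoulli case of [19, Theorem 1].

**Theorem 2.** *Let $P$ be stationary and ergodic, and let $\rho(n_0)<1$ for some $n_0$. Then $\bar M(I_P)>0$ if and only if $P$ is computable.*

*Proof.* A computable measure satisfies condition (e) of Theorem 1. Conversely, let $\bar M(I_P)>0$, and fix a rational $\rho$ with $\rho(n_0)\le\rho<1$.

For $x$ of length $k$ put $f=1_{\Gamma_x}-P(x)$, so that $f_t=e_{k,t}(x)-P(x)$. If $t\ge\max(k,n_0)$, then $f_t$ depends on positive coordinates and $f_t\circ T^{-3t}$ on coordinates less than $-t$. Therefore
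$$\|f_t\circ T^{-3t}-f_t\|_2^2\ge2(1-\rho)\|f_t\|_2^2.$$
Also $\|f_{2t}\|_2\le\|f_t\|_2$. Let $t$ be the $N$th power of two that is at least $\max(k,n_0)$. By Lemma 3, $\|f_t\|_2^2\le17/((1-\rho)N)$.

Given $x$ and a rational $\delta>0$, we can thus compute $t$ with $P\{|f_t|>\delta\}\le1/5$. By Theorem 1, $P$ is $\frac15$-computable. Under the corresponding distribution $v_{t+k-1}$, the same event has probability at most $2/5$. So any median of $e_{k,t}(x)$ under $v_{t+k-1}$ is within $\delta$ of $P(x)$. $\triangle$

The next theorem shows that the Bayesian approach covers every prespecified strongly mixing model with empirical meaning. No computable bound on $\alpha(n)$ is assumed.

**Theorem 3.** *Let $P$ be stationary and strongly mixing. Then $\bar M(I_P)>0$ if and only if $P$ is absolutely continuous with respect to a computable probability measure.*

*Proof.* If $P\ll R$ and $R$ is computable, then $P\ll\bar M$, and so $\bar M(I_P)>0$.

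Suppose that $\bar M(I_P)>0$. We use the certified pairs from the proof of Theorem 1, with $\epsilon=1/40$ and $c=9/10$. Each certified pair describes the behavior of nine tenths of the trajectories. The main point is that, at suitable scales, almost every trajectory obeys all but finitely many of these descriptions.

*Step 1. Computable data.* Put $N_k=34(k+1)^22^{7k}$. For $k=1,2,\dots$ find a rational distribution $u_k$ on $\{0,1\}^k$ and a set $D_k$ of $N_k$ powers of two such that $(t,u_k)$ is certified for all $t\in D_k$. We require the elements of $D_k$ to be at least $k$ and to exceed all elements of $D_{k-1}$. The search terminates by (2). The choices made in the next step need not be computable.

*Step 2. Almost invariant events.* Sum the inequality of Lemma 3 over $f=1_{\Gamma_x}$, $l(x)=k$. The squared norms of these functions add up to $1$. Hence some $t_k\in D_k$ satisfies
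$$\sum_{l(x)=k}\|e_{k,t_k}(x)\circ T^i-e_{k,t_k}(x)\|_2^2\le\frac{34}{N_k}\qquad(|i|\le3t_k).$$
Put $d_k=\|e_{k,t_k}-u_k\|$. By the Cauchy–Schwarz inequality, for these $i$,
$$\mathbf E|d_k\circ T^i-d_k|\le2^{k/2}\sqrt{34/N_k}=\frac{2^{-k}\delta_k}{k+1}.$$
The left side equals $\int_0^\infty P(\{d_k\le r\}\ominus T^{-i}\{d_k\le r\})\,dr$. Averaging over $r\in[\delta_k,2\delta_k]$, we find $r_k$ in this interval such that the event $W_k=\{d_k\le r_k\}$ satisfies
$$P(W_k\ominus T^{3t_k}W_k)+\sum_{j=1}^k\frac1{t_j}\sum_{i=0}^{t_j-1}P(W_k\ominus T^{-i}W_k)\le2^{-k}.\tag{3}$$
By (1), $P(W_k)>9/10$.

*Step 3. Almost all of these events occur.* For $a\le b$ put
$$H=\bigcap_{k=a}^bW_k,\qquad H'=\bigcap_{k=a}^bT^{3t_k}W_k,\qquad h=P(H).$$
The event $H$ depends on positive coordinates. Since $k\le t_k$, the event $H'$ depends on coordinates less than $-t_a$. By (3), $P(H\ominus H')\le2^{1-a}$. Consequently
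$$h-2^{1-a}\le P(H\cap H')\le h(h+2^{1-a})+\alpha(t_a),$$
and
$$h(1-h)\le\gamma_a:=\alpha(t_a)+2^{2-a}.\tag{4}$$
Strong mixing gives $\gamma_a\to0$.

Fix $a$ with $\gamma_a<0.24$. Then $h\notin[0.4,0.6]$ for every $b$. For $b=a$ we have $h>0.9$, and increasing $b$ by one decreases $h$ by less than $0.1$. So $h>0.6$ for all $b$, and (4) gives $1-h\le2\gamma_a$. Thus the increasing events $H_a=\bigcap_{k\ge a}W_k$ satisfy
$$P(H_a)\to1.\tag{5}$$

*Step 4. The distributions $u_k$ are nearly consistent.* Let $B\subseteq\{0,1\}^k$, regarded also as an event. By stationarity,
$$P(B\cap H_k)=\frac1{t_k}\sum_{i=0}^{t_k-1}P(T^{-i}B\cap T^{-i}H_k).$$
Replace $T^{-i}H_k$ by $H_k$ on the right. By (3), applied to all $W_m$ with $m\ge k$, this changes the value by at most $2^{1-k}$. The resulting expression is $\int_{H_k}e_{k,t_k}(B)\,dP$. Since $H_k\subseteq W_k$, it differs from $u_k(B)P(H_k)$ by at most $2\delta_k$. Therefore, once $P(H_k)\ge1/2$,
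$$|u_k(B)-P(B\mid H_k)|\le2^{3-k}.$$
For these $k$, the total variation distance between $P(\cdot\mid H_k)$ and $P(\cdot\mid H_{k+1})$ is at most $2(P(H_{k+1})-P(H_k))$. These bounds form a telescoping series. Let $u'_k$ be the marginal of $u_{k+1}$ on the first $k$ symbols. Using also (5), we obtain
$$\sum_k\|u'_k-u_k\|<\infty,\qquad\|u_k-P_k\|\to0.\tag{6}$$

*Step 5. A computable measure.* Fix $a$ with $\sum_{k\ge a}\|u'_k-u_k\|\le1/4$. Define a computable measure $R$ by $R_a=u_a$ and
$$R(xb)=R(x)\,\frac{u_{k+1}(xb)}{u'_k(x)}\qquad(l(x)=k\ge a,\ b\in\{0,1\}).$$
The fraction is taken to be $1/2$ if its denominator is zero. The distributions $R_{k+1}$ and $u_{k+1}$ arise from $R_k$ and $u'_k$ by the same transition probabilities. Hence
$$\|R_{k+1}-u_{k+1}\|\le\|R_k-u_k\|+\|u_k-u'_k\|.$$
By (6), $\limsup_k\|R_k-P_k\|\le1/4$. It follows that $|R(A)-P(A)|\le1/4$ for all Borel $A\subseteq\Omega$.

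Using the one-sided shift, define the computable probability measure
$$R^*(A)=\sum_{i\ge0}2^{-i-1}R(T^{-i}A).$$
If $P(A)>0$, then $\bigcup_{i\ge0}T^{-i}A$ has $P$-measure $1$ by ergodicity. It therefore has positive $R$-measure, and $R^*(A)>0$. So $P\ll R^*$. $\triangle$

To separate the conclusions of Theorems 2 and 3 we use slowly switching Markov chains, as V'yugin [18] did in his example of noneffective convergence in the ergodic theorem.

For a rational $0<p<1$ and an integer $s\ge1$, let $\xi(p,s)$ be the following stationary chain on $\{0,1\}$. At each moment, with probability $1/(2s)$, it draws a fresh state, equal to $1$ with probability $p$. Otherwise it keeps its state. Then
$$\Pr\{\xi_1=\dots=\xi_s=1\}\ge p/2,\qquad\Pr\{\xi_1\vee\dots\vee\xi_s=1\}\le2p.\tag{7}$$
Below, $\vee$ and $\wedge$ act on sequences coordinatewise.

**Proposition 1.** *There is a noncomputable strongly mixing measure $P$ with $\bar M(I_P)>0$.*

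*Proof.* Let $j_1,j_2,\dots$ be a computable enumeration, without repetitions, of an undecidable set of positive integers, and put $p_s=10^{-j_s}$. Let $P$ be the distribution of $\bigvee_s\xi(p_s,s)$, where the chains are independent.

For the $s$th chain, the joint distribution of the past up to $0$ and the future from $n$ is at distance $2p_s(1-p_s)(1-\frac1{2s})^n$ from the product of its marginals. Total variation is subadditive over independent products, so
$$\alpha(n)\le\sum_s2p_s\Bigl(1-\frac1{2s}\Bigr)^n\to0.$$
By (7), omitting the chains with $s\ge n$ changes $P_n$ by at most $2\sum_s p_s\le2/9$. Thus $P$ is $\frac29$-computable, and Theorem 1 applies.

Finally, $-\ln P(0)=\sum_s-\ln(1-p_s)$. If this number were computable, we could decide whether $j$ occurs in the enumeration by waiting until the remainder of the series is less than $10^{-j}$. $\triangle$

## 5. Randomness with respect to a coin with drifting bias

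We now show that one stationary model can have empirical meaning and still lie outside the Bayesian approach, even after recoding.

A *family of switches* is a family of random sequences $\xi(p,s)\in\Omega$ that satisfy (7) and whose distributions are computable uniformly in $p$ and $s$. The Markov chains above are an example.

Fix such a family. A finite or infinite list of triples $(p_j,s_j,q_j)$, with $q_j>0$ and $\sum_j q_j<1$, defines a random sequence
$$\omega=\zeta\vee\bigvee_j\bigl(\xi^{(j)}\wedge\beta^{(j)}\bigr).\tag{8}$$
Here $\zeta$ has distribution $L$, $\xi^{(j)}$ is a copy of $\xi(p_j,s_j)$, $\beta^{(j)}$ has distribution $B_{q_j}$, and all these sequences are independent. We call $\xi^{(j)}\wedge\beta^{(j)}$ a *layer*, and the distribution of $\omega$ a *drifting coin*. Given the switches, the symbols $\omega_i$ are independent, and the probability of a one is
$$\theta_i=1-\frac12\prod_{j:\ \xi_i^{(j)}=1}(1-q_j)\ \in\ \Bigl[\frac12,\ \frac12+\frac12\sum_jq_j\Bigr].\tag{9}$$
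For any measure $P$, let $P^q$ be the distribution of $\omega\vee\beta$, where $\omega$ and $\beta$ are independent and have distributions $P$ and $B_q$.

**Proposition 2.** *Suppose that every drifting coin $P$ of a given family of switches is singular to $P^q$ for all $0<q<1$. Then for every rational $0<\epsilon<1/4$ there is a drifting coin $P$ with $\sum_j q_j\le\epsilon$ such that:*

- (i) *$(1-\epsilon)P\le Q\le P$ for some lower semicomputable semimeasure $Q$;*
- (ii) *the set of regular sequences has $P$-measure $0$.*

The proof is given in Appendix A.

**Theorem 4.** *For every rational $0<\epsilon<1/4$ there is a stationary ergodic measure $P$ with the following properties.*

1. *$P$ describes conditionally independent tosses of a coin whose bias is a stationary process with values in $[1/2,1/2+\epsilon]$. The two-sided process is isomorphic to a Bernoulli shift.*
2. *Some probabilistic machine prints a $P$-random sequence with probability at least $1-\epsilon$. The distribution of its infinite outputs lies between $(1-\epsilon)P$ and $P$.*
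3. *$P$-almost no sequence is Turing equivalent to a stochastic sequence. In particular, $P$ is singular to every computable measure.*

*Proof.* Use the Markov switches. Each is a stationary coding of an i.i.d. process, since its state is the value drawn at the last renewal. Hence every drifting coin $P$, and every $P^q$, is a stationary coding of an i.i.d. process with a standard Borel alphabet. These measures are therefore mixing. By Ornstein's theorem that nontrivial factors of Bernoulli shifts are Bernoulli [14], they are isomorphic to Bernoulli shifts.

Since $P^q(0)=(1-q)P(0)\ne P(0)$, the ergodic measures $P$ and $P^q$ are distinct, and hence mutually singular. Now apply Proposition 2 and (9). $\triangle$

By Lemma 1, the regular elements of $I_P$ also form a set of $\bar M$-measure $0$. By Theorem 3, this $P$ cannot be strongly mixing.

The *Levin–V'yugin algebra* [13, 17] consists of the Borel sets closed under Turing equivalence, taken modulo $\bar M$-null sets. V'yugin [17, 20] constructed atoms of this algebra that consist of nonregular sequences. Theorem 4 gives such an atom from a stationary process.

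**Corollary 1.** *The measure $P$ of Theorem 4 is concentrated on an atom of the Levin–V'yugin algebra whose elements compute $L$-random sequences but are not regular.*

*Proof.* Split $\omega$ into consecutive blocks of lengths $1,2,3,\dots$ and take their parities. Given the biases, the parities are independent, and the $k$th takes either value with probability at most $\frac12(1+(2\epsilon)^k)$. Their joint distribution thus has bounded density with respect to $L$. So almost every $\omega$ computes an $L$-random sequence.

Consider the Turing invariant Borel sets of $P$-measure $1$. They are closed under countable intersections, so one of them, $A$, has the least measure $\bar M$. We may assume that all elements of $A$ have the two stated properties. By Theorem 1, $\bar M(A)>0$. A Turing invariant Borel set $B\subseteq A$ is shift invariant, so $B$ or $A\setminus B$ has $P$-measure $1$. By minimality, the other is $\bar M$-null. $\triangle$

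Write $Q(1\mid x)=Q(x1)/Q(x)$.

**Corollary 2.** *For the measure $P$ of Theorem 4,*
$$\sum_n\mathbf E\bigl(M(1\mid\omega^n)-P(1\mid\omega^n)\bigr)^2<\infty,$$
*whereas $\sum_n(f(\omega^n)-P(1\mid\omega^n))^2=\infty$ almost surely for every computable $f:\Xi\to[0,1]$.*

*Proof.* The first assertion is Solomonoff's inequality [16], which needs only $P\le CM$. Indeed, the measure with conditional probabilities $M(1\mid x)$ majorizes $M$. The chain rule for relative entropy and Pinsker's inequality then bound the sum by $\frac12\ln C$.

By (9), $P(1\mid x)\in[1/2,3/4]$. We may therefore truncate $f$ to this interval. Let $R$ be the computable measure with $R(1\mid x)=f(x)$. We apply the Kabanov–Liptser–Shiryaev theorem [15, Chapter VII, §6]: when the conditional probabilities are bounded away from $0$ and $1$, the ratio $P(\omega^n)/R(\omega^n)$ is bounded for $P$-almost every $\omega$ at which the second series converges. For such $\omega\in I_P$ the ratio $M(\omega^n)/R(\omega^n)$ is also bounded, so $\omega$ is stochastic. By Theorem 4 this has probability $0$. $\triangle$

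## 6. Randomness with respect to invariant measures on groups

Let $\mathbb G$ be a countably infinite group. We number its elements and so identify $\{0,1\}^{\mathbb G}$ with $\Omega$. The group acts on this space by left translations. Call an oracle *admissible* if it computes the multiplication table. Relative to an oracle, we relativize all algorithmic notions, including $M$, randomness and Turing equivalence.

The group has *property (T)* if there are a finite set $S\subseteq\mathbb G$ and $\kappa>0$ such that $\max_{g\in S}\|gf-f\|\ge\kappa\|f\|$ for every vector $f$ of every unitary representation without nonzero invariant vectors. By the Delorme–Guichardet theorem, a countable group without (T) acts by affine isometries on a real Hilbert space with unbounded orbits [1, Chapter 2].

The next theorem is an algorithmic counterpart of the characterizations of (T) by Connes and Weiss [5] and by Glasner and Weiss [8]. The use of Gaussian fields comes from [5].

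**Theorem 5.** *The following conditions are equivalent.*

- (a) *$\mathbb G$ has property (T).*
- (b) *Relative to every admissible oracle, each ergodic invariant measure $P$ with $\bar M(I_P)>0$ is computable.*
- (c) *Relative to every admissible oracle, each ergodic invariant measure $P$ with $\bar M(I_P)>0$ gives positive probability to the regular sequences.*

*Proof.* (a)$\Rightarrow$(b). Write $gf=f\circ g^{-1}$, and consider the operator
$$Af=\frac1{|S|}\sum_{g\in S}\frac{f+gf}2.$$
By ergodicity, the space of mean zero functions in $L^2(P)$ has no nonzero invariant vectors. Since $\|(f+gf)/2\|_2^2=\|f\|_2^2-\|gf-f\|_2^2/4$, the norm of $A$ on this space is at most some rational $\lambda<1$. By approximation, $A^t\varphi\to\mathbf E\varphi$ in $L^1(P)$ for every integrable $\varphi$.

Repeat the proof of (a)$\Rightarrow$(c) in Theorem 1 with $\tilde\varphi=A^t\varphi$. The machine now translates its output by a random group element, chosen according to the coefficients of $A^t$. We conclude that $P$ is $\frac15$-computable. The function $A^t1_{\Gamma_x}$ is a computable function of finitely many coordinates, and $\|A^t1_{\Gamma_x}-P(x)\|_2\le\lambda^t$. Taking medians as in Theorem 2, we compute $P(x)$.

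(b)$\Rightarrow$(c) holds because a computable measure is concentrated on stochastic sequences.

(c)$\Rightarrow$(a). Suppose that (T) fails, and take an isometric action with unbounded orbits. Then $d(g,h)=\|g\cdot0-h\cdot0\|$ is an unbounded left invariant pseudometric. Fix an admissible oracle that computes $d$.

For rational $\tau>0$ the kernel $e^{-\tau d(g,h)^2}$ is positive definite. Let $(Z_g)$ be the centered Gaussian field with this covariance. Put $\xi_g=1$ if $Z_g$ exceeds the standard normal quantile of order $1-p$, and $\xi_g=0$ otherwise. The distribution of $\xi$ is invariant. It is computable from $p$, $\tau$ and the oracle, because square roots of positive semidefinite matrices are computable and the threshold is hit with probability $0$. As $\tau\to0$, both probabilities in (7) tend to $p$. So we can effectively find $\tau=\tau(p,s)$ for which (7) holds. This defines a family of switches.

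Choose $h_n$ with $d(1,h_n)\to\infty$. Then $d(g,h_ng')\to\infty$ for all $g,g'$, so the corresponding covariances tend to zero. Each switch is therefore mixing along $(h_n)$, that is, $\Pr(B\cap h_nB')\to\Pr(B)\Pr(B')$ for all events $B,B'$. The same holds for i.i.d. fields. This property passes to countable independent products and to factors, and it implies ergodicity.

Thus all drifting coins $P$ and all measures $P^q$ are ergodic. Since $P\ne P^q$, they are mutually singular. Proposition 2, relativized to the oracle, now contradicts (c). $\triangle$

For a computable group with property (T), assertion (b) holds without an oracle. For $\mathbb Z^d$ and finitely generated free groups the counterexample needs no oracle either, since $d(g,h)^2$ can be taken to be the standard word distance. We do not claim that the oracle can be removed for every computable group without (T).

## Appendix A. Proof of Proposition 2

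The idea of reserving a small probability for a computation that may never halt comes from V'yugin's network flows [17, 19]. Here the reserved event is that a switch is on throughout a long initial segment. This makes the idea compatible with stationarity.

For computable operations $F$ and $G$ put
$$X(F,G)=\{\omega:\ G(\omega)\text{ is infinite and }L\text{-random, and }F(G(\omega))=\omega\}.$$
By (9), a drifting coin has no atoms. In view of the Levin–Kautz theorem, assertion (ii) will follow if all sets $X(F,G)$ have $P$-measure $0$.

For simple sets $U$ and $V$, say that $F$ *sends $U$ into $V$* if there is $n$ such that $\Gamma_{F(y)}\subseteq V$ whenever $l(y)=n$ and $\Gamma_y$ meets $U$. This relation is enumerable. A *trap* for $(F,G)$ is a pair of simple sets
$$C=U\setminus V,\qquad E=U'\setminus V',$$
where $G$ sends $U$ into $U'$ and $F$ sends $V'$ into $V$. The traps can be enumerated uniformly in $(F,G)$, and each trap satisfies
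$$\omega\in X(F,G)\cap C\quad\Longrightarrow\quad G(\omega)\in E.\tag{10}$$
Indeed, $G(\omega)\in U'$, while $G(\omega)\in V'$ would imply $\omega=F(G(\omega))\in V$.

**Lemma 4.** *Let $P$ be singular to $P^q$ for all $0<q<1$, and let $P(X(F,G)\cap\Gamma_x)>\frac34P(x)$. Then for every $0<\delta<1$ there are a rational $0<q<\delta$ and a trap $(C,E)$ such that*
$$C\subseteq\Gamma_x,\qquad L(E)<\delta,\qquad P^q(C)>\tfrac34P(x).$$

*Proof.* Some Borel set of $P$-measure $1$ is null for all $P^q$ with rational $0<q<1$. By inner regularity, there is a compact $K\subseteq X(F,G)\cap\Gamma_x$ with $P(K)>\frac34P(x)$ that is null for all these $P^q$. The operation $G$ is continuous on $K$, so $K'=G(K)$ is compact. Also $F(K')=K$.

Let $K[n]$ be the union of the intervals $\Gamma_y$, $l(y)=n$, that meet $K$, and define $K'[n]$ in the same way. These sets decrease to $K$ and $K'$. By compactness, for each $n$ and all sufficiently large $m$, the operation $G$ sends $K[m]$ into $K'[n]$, and $F$ sends $K'[m]$ into $K[n]$. Make the following choices in order.

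1. Choose $U'=K'[n_1]$ with $L(U'\setminus K')<\delta$.
2. Choose $U=K[n_2]$, $n_2\ge l(x)$, such that $G$ sends $U$ into $U'$.
3. Choose a rational $0<q<\delta$ with $P^q(U)>\frac34P(x)$. This is possible since $P^q(U)\to P(U)$ as $q\to0$.
4. Choose $V=K[n_3]$ with $P^q(U\setminus V)>\frac34P(x)$. This is possible since $P^q(K)=0$.
5. Choose $V'=K'[n_4]$ such that $F$ sends $V'$ into $V$.

Since $U'\setminus V'\subseteq U'\setminus K'$, the resulting trap has the required properties. $\triangle$

**Construction.** Fix a uniformly computable list of operations that realizes all computable operations on $\Omega$. Number the triples $(F,G,x)$ by $J=1,2,\dots$ and call them *tasks*. Put $p(J)=\epsilon2^{-J}/3$. Assign a task to each step $s\ge1$ computably, so that each task is assigned infinitely often.

We build a list of layers, initially empty. Let $P^{(s)}$ be the drifting coin defined by the list after step $s$. Thus $P^{(0)}=L$.

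Suppose that $J=(F,G,x)$ is assigned to step $s$. Let $m$ be the last step at which $J$ acted, or $0$ if it has not acted. Put
$$\delta=\frac{p(J)\,2^{-m-1}}{m+1}.$$
Perform $s$ steps of a fixed enumeration of the triples $(q,C,E)$, where $q$ is a positive rational and $(C,E)$ is a trap for $(F,G)$. Look for a triple such that $C\subseteq\Gamma_x$, the set $C$ depends only on the first $s$ symbols, and
$$q<\delta,\qquad L(E)<\delta,\qquad(P^{(s-1)})^q(C)>\tfrac34P^{(s-1)}(x).\tag{11}$$
To test the last inequality, compute the difference of its sides to within $1/s$, and accept if the approximation exceeds $1/s$. Acceptance implies the inequality, and it is guaranteed if the difference exceeds $2/s$.

If a triple is accepted, task $J$ *acts*: it takes the first accepted triple and appends a layer with parameters $(p(J),s,q)$. Otherwise the list is unchanged. This completes the construction.

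The measures $P^{(s)}$ are uniformly computable. The actions of one task use distinct values of $m$. Hence, over the actions of $J$,
$$\sum q\le p(J),\qquad\sum L(E)\le p(J).\tag{12}$$
So the final list defines a drifting coin $P$ with $\sum_j q_j\le\epsilon$. In (8) each coordinate is the increasing limit of the coordinates obtained from finitely many layers. Therefore
$$P^{(s)}(A)\to P(A)\quad\text{for every simple set }A.\tag{13}$$

A task may act infinitely often with the same $p(J)$. The next lemma shows that it still has little influence on symbols that have already been passed.

**Lemma 5.** *If $l(y)=n$, then $P(y)\ge(1-\epsilon)P^{(n)}(y)$.*

*Proof.* Consider the layers added by task $J$ after step $n$. By (7), the first of them contains a one among its first $n$ symbols with probability at most $2p(J)$. For each later layer we have $m>n$, so this probability is at most $nq\le p(J)2^{-m-1}$. The total for task $J$ is at most $3p(J)$.

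Hence, with probability at least $1-\sum_J3p(J)=1-\epsilon$, all layers added after step $n$ vanish on the first $n$ coordinates. This event is independent of $\zeta$ and of the earlier layers. $\triangle$

By (13) and Lemma 5, Lemma 2 applies to $a(y)=(1-\epsilon)P^{(l(y))}(y)$ with $c=1-\epsilon$. This proves assertion (i).

**Lemma 6.** *$P(X(F,G))=0$ for all computable operations $F$ and $G$.*

*Proof.* Suppose that $X=X(F,G)$ has positive measure. By the density theorem, there is $x$ with $P(X\cap\Gamma_x)>\frac34P(x)$. Consider the task $J=(F,G,x)$.

This task acts infinitely often. Otherwise its value of $\delta$ is eventually constant. By the hypothesis of Proposition 2, Lemma 4 applies to $P$ and gives a triple $(q,C,E)$ for this $\delta$. By (13),
$$(P^{(s-1)})^q(C)-\tfrac34P^{(s-1)}(x)\ \longrightarrow\ P^q(C)-\tfrac34P(x)>0.$$
So the triple is accepted at every sufficiently late step assigned to $J$, a contradiction.

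Let the $r$th action of $J$ take place at step $s_r$ and use the triple $(q_r,C_r,E_r)$. The sequence $E_r$ is computable, and $\sum_rL(E_r)<\infty$ by (12). Thus an $L$-random sequence lies in only finitely many $E_r$. By (10), each element of $X$ lies in only finitely many $C_r$. Therefore
$$P(X\cap C_r)\to0.\tag{14}$$

Put $\mu_r=(P^{(s_r-1)})^{q_r}$ and $\gamma=(1-\epsilon)p(J)/2$. With probability at least $p(J)/2$, the switch added at step $s_r$ equals $1$ on all of the first $s_r$ coordinates. Given this event, the process defining $P^{(s_r)}$ has the same distribution on these coordinates as $\mu_r$. By Lemma 5, every set $A$ depending only on the first $s_r$ symbols satisfies
$$P(A)\ge(1-\epsilon)P^{(s_r)}(A)\ge\gamma\mu_r(A).\tag{15}$$

Approximating $X\cap\Gamma_x$, choose a simple set $D\subseteq\Gamma_x$ with
$$P(D)>\tfrac34P(x),\qquad P(D\setminus X)<\tfrac14\gamma P(x).$$
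Since $q_r\to0$, (13) gives $\mu_r(D)\to P(D)$ and $\mu_r(x)\to P(x)$. By (11) and (13), $\liminf_r\mu_r(C_r)\ge\frac34P(x)$. Both $C_r$ and $D$ lie in $\Gamma_x$, so
$$\liminf_r\mu_r(C_r\cap D)\ge\liminf_r\bigl(\mu_r(C_r)+\mu_r(D)-\mu_r(x)\bigr)\ge\tfrac12P(x).$$
For large $r$, inequality (15) applies to $C_r\cap D$. Hence
$$\liminf_rP(X\cap C_r)\ge\tfrac12\gamma P(x)-\tfrac14\gamma P(x)>0,$$
contrary to (14). This proves Lemma 6 and completes the proof of Proposition 2. $\triangle$

## References

1. B. Bekka, P. de la Harpe, A. Valette, *Kazhdan's Property (T)*, Cambridge University Press, 2008.
2. L. Bienvenu, L. Patey, Diagonally non-computable functions and fireworks, *Inform. and Comput.* 253 (2017); arXiv:1411.6846.
3. D. Blackwell, L. Dubins, Merging of opinions with increasing information, *Ann. Math. Statist.* 33 (1962) 882–886.
4. R. C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surveys* 2 (2005) 107–144.
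5. A. Connes, B. Weiss, Property T and asymptotically invariant sequences, *Israel J. Math.* 37 (1980) 209–210.
6. K. de Leeuw, E. F. Moore, C. E. Shannon, N. Shapiro, Computability by probabilistic machines, in: *Automata Studies*, Princeton University Press, 1956, 183–212.
7. R. G. Downey, D. R. Hirschfeldt, *Algorithmic Randomness and Complexity*, Springer, 2010.
8. E. Glasner, B. Weiss, Kazhdan's property T and the geometry of the collection of invariant measures, *Geom. Funct. Anal.* 7 (1997) 917–935.
9. R. Hölzl, C. P. Porter, Degrees of randomized computability, *Bull. Symb. Logic* 28 (2022); arXiv:1907.07815.
10. M. Hoyrup, Computability of the ergodic decomposition, *Ann. Pure Appl. Logic* 164 (2013) 542–549.
11. R. L. Jones, R. Kaufman, J. M. Rosenblatt, M. Wierdl, Oscillation in ergodic theory, *Ergodic Theory Dynam. Systems* 18 (1998) 889–935.
12. S. M. Kautz, *Degrees of Random Sets*, Ph.D. thesis, Cornell University, 1991.
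13. L. A. Levin, V. V. V'yugin, Invariant properties of informational bulks, *Lecture Notes in Comput. Sci.* 53 (1977) 359–364.
14. D. S. Ornstein, *Ergodic Theory, Randomness, and Dynamical Systems*, Yale University Press, 1974.
15. A. N. Shiryaev, *Probability*, 2nd ed., Springer, 1996.
16. R. J. Solomonoff, Complexity-based induction systems: comparisons and convergence theorems, *IEEE Trans. Inform. Theory* 24 (1978) 422–432.
17. V. V. V'yugin, The algebra of invariant properties of binary sequences, *Problems Inform. Transmission* 18 (1982) 147–161.
18. V. V. V'yugin, Ergodic theorems for individual random sequences, *Theoret. Comput. Sci.* 207 (1998) 343–361.
19. V. V. V'yugin, On empirical meaning of sets of algorithmically random and non-random sequences, arXiv:0806.4484, 2008.
20. V. V. V'yugin, Degrees of randomized computability: decomposition into atoms, arXiv:2109.04410, 2021.
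21. A. K. Zvonkin, L. A. Levin, The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms, *Russian Math. Surveys* 25:6 (1970) 83–124.
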